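# A SHORT PROOF OF THE MINIMAX EQUALITY FOR STOCHASTIC LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**1.** We start from the minimax theorem of ŽÁČKOVÁ [13, Theor. 1]. It concerns a linear program with convex penalties and random data, whose distribution lies in a compact convex set, under uniform integrability conditions. The original proof leaves the essential step to a theorem of FAN [6]. We prove the minimax equality directly and under the same hypotheses (Section 4), by minimizing one finite sum of squares. No minimax, separation, duality or fixed point theorem is used. The closest earlier arguments are those of NIKAIDÔ [12], as simplified by CALDER [5], and of BLACKWELL [2]; the comparison is made in Section 5.

The theorem in [13] also asserts that the suprema are attained whenever the value is finite. *This clause is false.* Section 6 gives counterexamples and a correct criterion. Section 7 shows that the clause does hold in the three special cases of [13, Theor. 2, 4, 5], and obtains those theorems by one short argument.

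**2.** We write $E_n^+$ for the set of $n$-vectors $x\ge 0$, $p\cdot q$ for the scalar product and $|p|$ for the Euclidean norm. Inequalities between vectors and the positive part $y^+=\max(y,0)$ are taken coordinatewise.

The data are a random $m\times n$ matrix $A$ with rows $a_i$, a random $m$-vector $b$ and a random $n$-vector $c$. Their joint distribution $F$ ranges over a non-empty set $\mathscr F$. The marginal distributions of $(A,b)$ form the set $\mathscr F^*$. The penalties $r_1,\dots,r_m$ are real functions that vanish on $(-\infty,0]$ and are positive on $(0,\infty)$. The payoff

$$H(x,F)=\mathsf E_F\Big\{c\cdot x-\sum_{i=1}^m r_i(a_i\cdot x-b_i)\Big\},\qquad x\in E_n^+,\ F\in\mathscr F,$$

is assumed to be finite. It is the expected profit of the decision $x$, less the fines for violating $Ax\le b$. A *solution* is a point of $E_n^+$ that maximizes

$$\varphi(x)=\inf_{F\in\mathscr F}H(x,F).$$

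**3.** A set of distributions is convex if it is closed under mixtures. Compactness refers to Lévy's distance, that is, to weak convergence. Thus $\mathsf E_F\,g$ is continuous in $F$ for every bounded continuous function $g$.

We call a continuous function $g$ of the data *uniformly integrable* if

$$\lim_{M\to\infty}\ \sup_{F\in\mathscr F}\mathsf E_F(|g|-M)^+=0 .$$

The condition in [13], taken from LOÈVE [9], is that the integrals of $|g|$ over the exterior of a growing cube tend to zero uniformly in $F$. It implies ours, since $g$ is bounded on each cube. (We read the region printed in the footnote of [13] as this exterior. If all its inequalities had to hold at once, the condition on the penalties would be void for bounded $A$.)

**4. Theorem 1.** *Let each $r_i$ be convex, and let $r_i(a_i\cdot x-b_i)$ be uniformly integrable for each $i$ and each $x\in E_n^+$. Assume either that*

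(i) *$\mathscr F$ is convex and compact and each $c_j$ is uniformly integrable, or that*

(ii) *$\mathscr F^*$ is convex and compact and $\mathsf E_F\,c$ does not depend on $F\in\mathscr F$.*

*Then*

$$\sup_{x\in E_n^+}\ \min_{F\in\mathscr F}H(x,F)=\min_{F\in\mathscr F}\ \sup_{x\in E_n^+}H(x,F).\tag{1}$$

*The minima are attained, and the common value is finite or $+\infty$.*

Proof. In case (ii), replace $c$ by its mean. This leaves the family of functions $H(\cdot,F)$ unchanged and turns $\mathscr F$ into a copy of $\mathscr F^*$. So we may assume (i).

Clearly $H$ is concave in $x$ and affine in $F$. It is also continuous in $F$. Indeed, if $g$ is one of the continuous functions $c_j$, $r_i(a_i\cdot x-b_i)$, then $\mathsf E_F\,g$ is the uniform limit of $\mathsf E_F\max(-M,\min(g,M))$ as $M\to\infty$. Hence the minima on the left of (1) exist.

Let $V>-\infty$ be the left side of (1). Every $F$ satisfies $\sup_xH(x,F)\ge V$, which settles the case $V=+\infty$. For finite $V$ we need an $F$ with $H(x,F)\le V$ for all $x$. Each of these inequalities defines a closed subset of the compact set $\mathscr F$. It therefore suffices to satisfy them at finitely many points $x^1,\dots,x^k$.

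Put

$$u(F)=\big(H(x^1,F)-V,\ \dots,\ H(x^k,F)-V\big).$$

Let $F_0$ minimize $|u(F)^+|$ over $\mathscr F$, and let $p=u(F_0)^+$. We must show that $p=0$. If not, form the weighted mean $\bar x=\sum_s p_sx^s/\sum_s p_s$. By the definition of $V$, some $F_1\in\mathscr F$ has $H(\bar x,F_1)\le V$. For $q=u(F_1)$, concavity gives

$$p\cdot q\le\Big(\sum_s p_s\Big)\big(H(\bar x,F_1)-V\big)\le 0 .$$

For $0<t<1$, the mixture $F_t=(1-t)F_0+tF_1$ lies in $\mathscr F$ and satisfies $u(F_t)\le(1-t)p+tq$. Therefore

$$|p|^2\le|u(F_t)^+|^2\le|(1-t)p+tq|^2\le(1-t)|p|^2+t^2|q|^2.\tag{2}$$

Thus $|p|^2\le t|q|^2$ for all $t\in(0,1)$, and so $p=0$. ∎

**5.** The ingredients of this proof are old. The properties of $H$ are those noted in [13], and the passage to finitely many points is standard. Nearest points were used in game theory by VON NEUMANN and MORGENSTERN [11], and sums of squared excesses by BROWN and VON NEUMANN [4]. Estimate (2) is one step of Blackwell's approachability argument [2], with the negative orthant as target. The weights $p_s$ are those of the regret matching of HART and MAS-COLELL [7]. Our contribution is the arrangement, which saves the following steps.

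The short proof of Fan's theorem by BORWEIN and ZHUANG [3] rests on separation; see also [1, Theor. 5.1]. On that route, after passing to finitely many points, one builds an auxiliary convex set, applies a separation or multiplier theorem, and turns the resulting functional into non-negative weights. Here the weights are explicit and non-negative by definition. The single line (2) replaces those steps together with the proof of the theorem they invoke. The elementary proof of KOMIYA [8], which covers the more general theorem of Sion, needs a connectedness argument and an induction on $k$. Neither occurs here.

Calder [5], following Nikaidô [12], also minimizes a squared positive part. For a payoff $f$ he minimizes

$$\iint\big((f(\xi,y)-f(x,\eta))^+\big)^2\,d\xi\,d\eta$$

over both strategies $x,y$, differentiates under the integral sign, and cancels a fourfold integral by skew symmetry. He assumes a jointly continuous payoff on two compact finite-dimensional sets, and treats an unbounded set only for certain quadratic payoffs. His results therefore do not contain Theorem 1.

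We measure the excess against the number $V$ instead of a second copy of the payoff. The definition of $V$ then supplies the improving direction $F_1$, and only $F$ has to be varied. No integration over strategies, differentiation or symmetrization is needed, nor any compactness or continuity in $x$.

**6.** The suprema in (1) need not be attained when the value is finite. Take $m=n=1$, let $a=c=1$ and $b=0$ with certainty, and let $r(y)=y-1+e^{-y}$ for $y>0$. All hypotheses of Theorem 1, and of [13, Theor. 1], hold. But

$$H(x,F)=1-e^{-x},$$

so both sides of (1) equal $1$ and neither supremum is a maximum.

The clause also fails for $r(y)=y^+$ with bounded data. Let $c=0$, $b=-1$, and let $a$ be uniform on $[-1,0]$. Then $H$ is negative everywhere, and equals $-1/(2x)$ for $x\ge1$.

**Theorem 2.** *Under the hypotheses of Theorem 1:*

(i) *A solution exists if and only if there are $z\in E_n^+$ and $R>|z|$ such that $\varphi(x)\le\varphi(z)$ for all $x\in E_n^+$ with $|x|=R$.*

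(ii) *If $\hat x$ is a solution and $\hat F$ attains the minimum on the right of* (1), *then $\hat x$ maximizes $H(\cdot,\hat F)$. In this sense both suprema in* (1) *are then maxima.*

Proof. (i) For necessity, take $z$ to be a solution. For sufficiency, note that the $r_i$ are continuous and non-negative, so each $H(\cdot,F)$ is upper semicontinuous by Fatou's lemma. Hence $\varphi$ is upper semicontinuous and concave, and it has a maximum on $\{x\ge0:|x|\le R\}$. If $|x|>R$, the open segment from $z$ to $x$ contains a point of norm $R$, and concavity forces $\varphi(x)\le\varphi(z)$. So the maximum is global.

(ii) For every $x$ we have $H(x,\hat F)\le V=\varphi(\hat x)\le H(\hat x,\hat F)$. ∎

**Corollary.** *Under the hypotheses of Theorem 1, a solution exists if $H(x,F)\to-\infty$ as $|x|\to\infty$ for at least one $F\in\mathscr F$.*

Proof. Take $z=0$ and $R$ large. ∎

**7.** Finally, let $r_i(y)=v_iy^+$ with $v_i>0$. Let $\mathscr F$ be one of the following classes, where Greek letters denote given constants and the bounds hold almost surely.

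(A) The matrix $A$ is constant. The $b_i$ are independent, with $\beta_i'\le b_i\le\beta_i''$ and $\mathsf Eb_i=\beta_i$, where $\beta_i'<\beta_i''$. Also $\mathsf Ec=\gamma$. Here we write $\alpha_i'=\alpha_i''=a_i$.

(B) The vectors $(a_i,b_i)$ are independent, with $\alpha_i'\le a_i\le\alpha_i''$ and $\beta_i'\le b_i\le\beta_i''$, and their means are the midpoints of these ranges. Also $\mathsf Ec=\gamma$.

(C) Only the bounds $\alpha_i'\le a_i\le\alpha_i''$, $\beta_i'\le b_i\le\beta_i''$ and $\gamma\le c\le\gamma''$ are prescribed.

Mixing can destroy independence, so the classes (A) and (B) are in general not convex. We therefore do not appeal to Theorem 1.

Let $\lambda_i$ equal $(\beta_i''-\beta_i)/(\beta_i''-\beta_i')$, $\tfrac12$ and $1$ in the three cases respectively. Define the affine functions

$$h_i(x)=\alpha_i''\cdot x-\beta_i',\qquad g_i(x)=\alpha_i'\cdot x-\beta_i'',\qquad f_i=\lambda_ih_i+(1-\lambda_i)g_i,$$

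except that in case (C) we put $g_i=h_i$. To a partition $\Delta=(I,J,K)$ of $\{1,\dots,m\}$, with empty parts allowed, attach the cell

$$C_\Delta=\{x\ge0:\ g_i\ge0\ (i\in I),\quad g_i\le0\le h_i\ (i\in J),\quad h_i\le0\ (i\in K)\}$$

and the affine function

$$L_\Delta(x)=\gamma\cdot x-\sum_{i\in I}v_if_i(x)-\sum_{i\in J}v_i\lambda_ih_i(x).$$

Let $\mathscr D$ be the set of partitions with non-empty cell; in case (C) we also require $J=\emptyset$. These cells cover $E_n^+$.

**Theorem 3.** *Let $r_i(y)=v_iy^+$ with $v_i>0$, and let $\mathscr F$ be a non-empty class of type* (A), (B) *or* (C). *Then* (1) *holds. A point $x$ is a solution exactly when, for some $y$, the pair $(x,y)$ is optimal in the linear program*

$$\text{maximize } y\quad\text{subject to}\quad x\ge0,\qquad y\le L_\Delta(x)\quad(\Delta\in\mathscr D).\tag{3}$$

*If the value in* (1) *is finite, a solution exists.*

Written out, (3) is the program of [13, Theor. 2, 4, 5] in the respective cases.

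Proof. Fix $x\ge0$ and put $y_i=a_i\cdot x-b_i$. Every $F\in\mathscr F$ satisfies $\mathsf E_F\,c\cdot x\ge\gamma\cdot x$ and

$$\mathsf E_F\,y_i^+\le\lambda_ih_i^++(1-\lambda_i)g_i^+ .\tag{4}$$

In case (C), inequality (4) holds because $y_i\le h_i$. In cases (A) and (B), $y_i$ lies in $[g_i,h_i]$ and has mean $f_i$. Bounding $y^+$ by its chord over this interval and taking expectations gives (4). (This is the Edmundson–Madansky bound [10].)

Let $\hat F$ be the distribution under which $c=\gamma$ and the vectors $(a_i,b_i)$ are independent, equal to $(\alpha_i'',\beta_i')$ with probability $\lambda_i$ and to $(\alpha_i',\beta_i'')$ otherwise. It belongs to $\mathscr F$, and it gives equality in all these bounds for every $x$. Hence $\varphi=H(\cdot,\hat F)$, which proves (1).

The right side of (4) is at least each of $f_i$, $\lambda_ih_i$ and $0$. It equals the first if $g_i\ge0$, the second if $g_i\le0\le h_i$, and the third if $h_i\le0$. So $\varphi\le L_\Delta$ on $E_n^+$, with equality on $C_\Delta$. Since the cells cover $E_n^+$, we get $\varphi=\min_{\Delta\in\mathscr D}L_\Delta$, and maximizing $\varphi$ is the program (3). The last assertion holds because a feasible linear program with finite value has an optimal point. ∎
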